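# Parallel Feature Selection with Separable Scores and Adversarial Errors: From Logarithmically to Exponentially Many Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. showed that $O(\log N)$ parallel tests identify $d$ relevant features among $N$ when the scoring function is $C$-separable. They also argued that parallel schemes suffer less from erroneous tests than sequential ones. We determine how far their guarantee extends when an adversary who sees the tests may alter an $\epsilon$ fraction of the scores. Fix $d$ and $C$, and let $k=\lfloor 1/C\rfloor-d+1$. For $\epsilon<1/(4k)$, logarithmically many tests still suffice. For $\epsilon>1/(4k)$, every randomized parallel scheme that works for all $C$-separable scores needs $2^{\Omega(N)}$ tests, although the features remain identifiable for all $\epsilon<1/8$. Our upper and lower bounds on the exponent meet as $C\to0$. Reducing the features to a short list has its own threshold, at $1/(2k)$. When $k\ge5$, there is an interval of error rates at which two rounds need $O(\log N)$ tests and one round needs $2^{\Omega(N)}$. Even for mutual information scores, a fixed error rate forces $2^{\Omega(1/C)}$ parallel tests once $Cd$ is small and $N\ge1/C$.

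## 1 Introduction

*Feature selection* asks for a small set $F$ of relevant features in a universe of $N$ candidates. Many methods rest on one operation, the *test*, which assigns a score $s(T)$ to a set $T$ of features. The score might be the mutual information between $T$ and the label, or the accuracy of a classifier trained on $T$. Tests are expensive, so one would like to run few of them and to run them simultaneously.

Zhou et al. [12] proposed such a scheme, modeled on non-adaptive group testing. They call a score *$C$-separable* if replacing an irrelevant feature by a relevant one always gains at least $C$. For these scores, $O(C^{-2}\log N)$ random tests identify $F$. Mukherjee et al. [10] later used separability to select arms in combinatorial bandits. Zhou et al. give two reasons to prefer parallel schemes. The first is scalability. The second is *stability*: wrong outcomes should do limited harm, and further tests should repair it. They support the second reason experimentally, without a formal model of errors. This paper studies it in the usual worst-case model, where an $\epsilon$ fraction of the outcomes is arbitrary.

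For classical group testing with $d$ positives, Cheraghchi [3] showed that exact recovery tolerates only an $O(1/d)$ fraction of errors, however many tests are used. He also gave error-tolerant designs of logarithmic size that output a short list. In the classical model the hidden set determines all outcomes. A design that corrects a given fraction of errors can therefore be subsampled to logarithmic size with an arbitrarily small loss in that fraction. In the generalized model of Cheng, Jaggi and Zhou [2], the hidden set still determines the law of each outcome. A separable score, by contrast, depends on the irrelevant features in an unknown way. We show that this creates a range of error rates at which recovery is possible, but only with exponentially many tests. We know of no earlier lower bound for separable scores with errors.

**Our technical contributions**  For every fixed $d$ and $C$, we locate the error rate at which the number of parallel tests jumps from logarithmic to exponential. We do the same for screening, the pre-processing task for which [12] also recommends its method. The two thresholds differ by a factor of two. Between them we find, for small $C$, a doubly exponential gap between one round of tests and two. Against worst-case errors, the proposed advantage of parallel over sequential schemes is thus reversed.

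The main difficulty is that the hard score must be separable on *all* subsets and must be chosen before the random tests. We build it from the exponential-shift clustering of Miller, Peng and Xu [9], applied to the Hamming cube. For any design of subexponential size, the cluster of a test reveals almost all of its features. The contribution of a relevant feature can then be absorbed into random cluster labels.

Our sharper bound on the exponent uses a second construction, in which the informative tests come in matched pairs. Isoperimetry turns many such pairs into an exponential lower bound, as in the work of Goldreich et al. [6] on locally decodable codes. We derive the inequality we need from Samorodnitsky's solution [11] of a problem of Friedman and Tillich [5]. Kirshner and Samorodnitsky [7, Corollary 1.7] prove a related unweighted bound with an extra factor $e^2$, which would change our exponent.

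## 2 Parallel Feature Selection with Errors

**The general setting**  The unknown set $F\subseteq[N]$ has known size $d$. We write $T+f$ for $T\cup\{f\}$. Following [12], a score $s:2^{[N]}\to[0,1]$ is *$C$-separable* if
$$s(T+f)-s(T+j)\ge C\qquad\text{for all } f\in F,\ j\notin F,\ T\subseteq[N]\setminus\{f,j\}.$$
We assume $0<C\le1/d$. The upper bound is forced when $N\ge2d$. Put
$$m=\lfloor1/C\rfloor,\qquad k=m-d+1,\qquad q=\lfloor m/d\rfloor .$$
Except in Theorem 2.6, the parameters $d,C,\epsilon$ are fixed, $N\to\infty$, and implied constants may depend on all fixed parameters.

**Definition 2.1** (Recovery with errors). A *parallel scheme* draws a list $T_1,\dots,T_t$ of tests, called its *design*, from a distribution that does not depend on $s$. Repetitions are allowed. An adversary who knows $F$, $s$ and the design changes at most $\epsilon t$ of the values $s(T_i)$. The scheme decodes the resulting *reports*, with no limit on computation. It *$(\epsilon,\delta)$-recovers* $F$ if it outputs $F$ with probability at least $1-\delta$ for every $F$, every $C$-separable $s$ and every adversary. Let $t(\epsilon,\delta)$ be the least number of tests in such a scheme, or $\infty$ if there is none.

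The score is fixed before the design is drawn. Only the errors may depend on the design. All proofs are in the supplementary material.

**The threshold for exact recovery**  Our main result is the following.

**Theorem 2.2.**

*(a) If $\epsilon<1/(4k)$, then $t(\epsilon,1/N)=O(\log N)$. This is attained by putting each feature in each test independently with probability $1/2$.*

*(b) If $\epsilon>1/(4k)$, then $t(\epsilon,\delta)\ge2^{\Omega(N)}$ for every fixed $\delta<1/2$.*

The design in (a) is that of [12], with a different decoder. The decoder of [12] ranks each feature by the total score of its tests. Its analysis gives an expected lead of $Ct/4$ for a relevant feature, so it tolerates any $\epsilon<C/4$ when reports lie in $[0,1]$. If $d=1$ and $1/C$ is an integer, then $C/4=1/(4k)$. In that case no parallel scheme with $2^{o(N)}$ tests improves on this tolerance at all.

**The cost above the threshold**  Let $h$ be the binary entropy function in bits. For $0\le x\le1/8$ define
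$$R(x)=h\!\left(\frac{1-\sqrt{1-8x}}2\right).$$
Thus $R(x)=h(\alpha)$, where $\alpha\le1/2$ solves $\alpha(1-\alpha)=2x$.

**Theorem 2.3.** *Let $\gamma=\epsilon-1/(4k)$, and let $\delta=o(1)$.*

*(a) If $\epsilon<1/8$, then $t(\epsilon,0)\le2^{(R(\epsilon)+o(1))N}$. If also $0<6\gamma<\epsilon$, then $t(\epsilon,1/N)\le2^{(R(6\gamma)+o(1))N}$.*

*(b) If $1/(4q)<\epsilon<1/8$, then $t(\epsilon,\delta)\ge2^{(R(\epsilon-1/(4q))-o(1))N}$.*

*(c) If $\epsilon>1/8$ and $C\le1/(2d)$, then $t(\epsilon,\delta)=\infty$ for all large $N$.*

As $C\to0$ with $d$ and $\epsilon<1/8$ fixed, the upper and lower exponents both tend to $R(\epsilon)$. For $d=1$ we have $q=k$. So $\log t(\epsilon,1/N)=\Theta(N\gamma\log(1/\gamma))$ throughout $1/(4k)<\epsilon<1/8$, with absolute constants once $N$ is large.

**Screening and a second round**  A scheme *screens to size $\ell$* if it outputs at most $\ell$ features. It succeeds if these include all of $F$.

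**Theorem 2.4.**

*(a) If $\epsilon<1/(2k)$, a parallel scheme with $O(\log N)$ tests screens to size $O(1)$ with success probability at least $1-1/N$.*

*(b) If $\epsilon>1/(2k)$ and $\rho>0$, there is $c>0$ such that the following holds for large $N$. Every parallel scheme that uses at most $2^{cN}$ tests and screens to size $cN$ has success probability less than $\rho$ for some $C$-separable score and some adversary.*

As in two-stage group testing [8, 3], a short list can be resolved by a second round. We let the adversary divide its budget of $\epsilon t$ errors between the rounds as it likes, where $t$ is the total number of tests.

**Corollary 2.5.** *Let $k\ge5$ and $1/(4k)<\epsilon<1/(2k+8)$. Two rounds with $O(\log N)$ tests in total recover $F$ with probability at least $1-1/N$. One round needs $2^{\Omega(N)}$ tests to succeed with probability $2/3$.*

For example, take $d=1$ and $C=1/10$, and ask for vanishing failure probability. With 2% errors, $O(\log N)$ parallel tests suffice. With 3% errors, a parallel scheme needs more than $2^{0.08N}$ tests for large $N$, while two rounds still need only $O(\log N)$.

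**Mutual information scores**  The hard scores above need not increase when features are added. Mutual information is nondecreasing, and for such scores the exponential dependence moves from $N$ to $1/C$. As before, the scheme sees only the reports.

**Theorem 2.6.** *For $0<\epsilon<1/8$ and $\delta<1/2$ there are $c,c'>0$, depending only on $\epsilon$ and $\delta$, such that the following hold.*

*(a) Let $Cd\le c$ and $N\ge1/C$. A parallel scheme needs $2^{c/C}$ tests to $(\epsilon,\delta)$-recover $F$, even if the $C$-separable score is promised to be $s(T)=I(\mathbf X_T;Y)$ for some joint distribution with a binary label $Y$.*

*(b) If the $C$-separable score is promised to be nondecreasing, then $2^{c'/C}\log N$ parallel tests $(\epsilon,1/N)$-recover $F$.*

**Scope**  The lower bounds concern worst-case scores and errors chosen with knowledge of the design. They do not apply to independent random errors, and they do not conflict with the theorems or experiments of [12]. We leave open the behavior exactly at the thresholds, the exact exponent for fixed $C$, and the tolerance of fully sequential schemes with polynomially many tests.

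## References

[1] J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. CRYPTO 1988.

[2] X. Cheng, S. Jaggi and Q. Zhou. Generalized group testing. arXiv:2102.10256.

[3] M. Cheraghchi. Noise-resilient group testing: limitations and constructions. arXiv:0811.2609.

[4] O. Farràs, T. Hansen, T. Kaced and C. Padró. On the information ratio of non-perfect secret sharing schemes. *Algorithmica*, 2017.

[5] J. Friedman and J.-P. Tillich. Generalized Alon–Boppana theorems and error-correcting codes. *SIAM J. Discrete Math.*, 2005.

[6] O. Goldreich, H. Karloff, L. Schulman and L. Trevisan. Lower bounds for linear locally decodable codes and private information retrieval. CCC 2002.

[7] N. Kirshner and A. Samorodnitsky. A moment ratio bound for polynomials and some extremal properties of Krawchouk polynomials and Hamming spheres. arXiv:1909.11929.

[8] E. Knill. Lower bounds for identifying subset members with subset queries. arXiv:math/9411219.

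[9] G. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.

[10] A. Mukherjee, S. Ubaru, K. Murugesan, K. Shanmugam and A. Tajer. Combinatorial multi-armed bandits: arm selection via group testing. arXiv:2410.10679.

[11] A. Samorodnitsky. A modified logarithmic Sobolev inequality for the Hamming cube and some applications. arXiv:0807.1679.

[12] Y. Zhou, U. Porwal, C. Zhang, H. Ngo, X. Nguyen, C. Ré and V. Govindaraju. Parallel feature selection inspired by group testing. NIPS 2014.

## Supplementary Material

## A Proofs for Section 2

### A.1 Preliminaries

A *swap* replaces a relevant feature of a set by an irrelevant feature outside it. An *integer score* for $F$ is a function $\sigma:2^{[N]}\to\{0,\dots,m\}$ that drops by at least $1$ under every swap. If $s$ is $C$-separable, then $\lfloor s/C\rfloor$ is an integer score. Conversely, $C\sigma$ is $C$-separable for every integer score $\sigma$. Both maps preserve monotonicity. We therefore work with integer scores and with reports in $\{0,\dots,m\}$. An *instance* is a pair $(F,\sigma)$.

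If $d\le|T|\le N-d$, then $|T\cap F|$ successive swaps can be applied to $T$, and so can $d-|T\cap F|$ reverse swaps. Hence
$$|T\cap F|\le\sigma(T)\le|T\cap F|+k-1. \tag{1}$$
We write $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$.

**Lemma A.1.** *Let $\epsilon'>\epsilon$, and consider a random batch of $b$ tests. Suppose that for all distinct $d$-sets $F,F'$ there is a statistic $D_{F,F'}\in[-b,b]$ of the batch and its reports such that:*

1. *$D_{F',F}=-D_{F,F'}$;*
2. *changing one report changes $D_{F,F'}$ by at most $1$;*
3. *$\mathbb E D_{F,F'}\ge\epsilon'b$ when $F$ is the relevant set and the reports are correct.*

*Then $\lceil2(d+1)(\epsilon'-\epsilon)^{-2}\ln N\rceil$ independent batches $(\epsilon,1/N)$-recover $F$.*

*Proof.* Sum each statistic over the batches. By Hoeffding's inequality and a union bound over at most $N^d$ rivals $F'$, with probability at least $1-1/N$ all the error-free sums for the true $F$ exceed $\epsilon t$. They remain positive after the errors. By antisymmetry, no other set has a positive sum against every rival. □

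For the lower bounds, fix a set $F_0$ of $d-1$ features, and let $V=[N]\setminus F_0$ and $n=|V|$. The relevant set will be $F_0+f$ for some $f\in V$.

**Lemma A.2.** *Fix $\epsilon'<\epsilon$. Suppose that, given the design, we can generate two random instances, each of which by itself is independent of the design. Suppose that with probability at least $\rho$ they have different relevant sets and their scores differ on at most $2\epsilon't$ tests. Then, for large $N$, the scheme fails with probability at least $\rho/2$ for some instance and adversary.*

*Proof.* The scores $|T\cap(F_0+f)|$ produce at most $2^t$ report vectors. If $2^t\le n/2$, the scheme therefore misses a uniform $f$ with probability at least $1/2$. So assume $t>\log_2(n/2)$. Then $\lceil\epsilon't\rceil\le\epsilon t$ for large $N$.

On the stated event, some report vector is within $\epsilon t$ changes of both score vectors. Present it for both instances, and otherwise report correctly. This defines a randomized adversary for each instance, since the auxiliary variables can be sampled given that instance and the design. The two average failure probabilities sum to at least $\rho$. Each is at most the worst-case failure probability, because each instance is independent of the design. □

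### A.2 Proof of Theorem 2.2(a)

For a test $T$ with report $y$, let $a=|T\cap F|$ and $a'=|T\cap F'|$. Define $w_{F,F'}(T,y)=0$ if $a=a'$, and otherwise
$$w_{F,F'}(T,y)=\operatorname{sgn}(a-a')\cdot\operatorname{clip}\!\left(\frac{y-\min\{a,a'\}}{k-1+|a-a'|}\right).$$
This has properties 1 and 2 of Lemma A.1. We claim that if the law of $T$ is invariant under permutations of $F\triangle F'$, then
$$\mathbb E\,w_{F,F'}(T,\sigma(T))\ge\frac1k\,\mathbb P\big[a>a',\ d\le|T|\le N-d\big]. \tag{2}$$

Given $T$ with $\Delta=a-a'>0$, form $T^-$ by removing $\Delta$ uniformly chosen members of $T\cap(F\setminus F')$ and adding $\Delta$ uniformly chosen members of $(F'\setminus F)\setminus T$. This exchanges the values of $a$ and $a'$. By invariance, it carries the law of $T$ restricted to $\{a>a'\}$ to the law restricted to $\{a<a'\}$.

Since $\sigma(T)-\sigma(T^-)\ge\Delta$, the contributions of $T$ and $T^-$ have a nonnegative sum. If $d\le|T|\le N-d$, then (1) shows that neither is clipped. Their sum is then at least $\Delta/(k-1+\Delta)\ge1/k$. This proves (2).

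For uniform $T$ and $r=|F\setminus F'|$,
$$\mathbb P[a>a']=\tfrac12\left(1-\tbinom{2r}r4^{-r}\right), \tag{3}$$
which is $1/4$ for $r=1$ and at least $5/16$ for $r\ge2$. So the mean in (2) is at least $1/(4k)-o(1)$. Apply Lemma A.1 with $b=1$. □

### A.3 Proof of Theorem 2.2(b)

Fix a small $\eta\in(0,1)$, and consider a scheme with $t\le e^{\eta^3N/20}$.

**Clustering the cube**  Give each $Z\subseteq[N]$ an independent exponential *clock* $E_Z$ of mean $1$, independently of the design. Define
$$z(T)=\arg\min_Z\ E_Z\,e^{\eta|T\triangle Z|}.$$
Call $T$ *padded* if $z$ is constant on the sets within Hamming distance $2d$ of $T$. Let $c(Z)$ be the test of the design nearest to $Z$, with ties broken by index. Put $\hat T_i=c(z(T_i))$.

**Lemma A.3.** *For every fixed design of this size and every $i$,*
$$\mathbb P[T_i\text{ is not padded}]\le4d\eta,\qquad\mathbb E|T_i\triangle\hat T_i|\le\big(\eta+e^{-\eta^3N/20}\big)N.$$

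*Proof.* The variables minimized in $z(T_i)$ are independent exponentials with rates $\lambda_Z=e^{-\eta|T_i\triangle Z|}$. Let $\Lambda=\sum_Z\lambda_Z$. The smallest variable beats all others by a factor $\kappa\ge1$ with probability
$$\sum_Z\frac{\lambda_Z}{\lambda_Z+\kappa(\Lambda-\lambda_Z)}\ge\frac1\kappa .$$
Moving $T_i$ a distance of at most $2d$ changes the ratio of any two variables by a factor of at most $e^{4d\eta}$. Taking $\kappa=e^{4d\eta}$ gives the first bound.

We also have $\mathbb P[z(T_i)=Z]=\lambda_Z/\Lambda$. So $z(T_i)$ is obtained from $T_i$ by flipping each coordinate independently with probability $p=1/(1+e^\eta)$. A test at distance $r$ from $T_i$ can be as near to $z(T_i)$ as $T_i$ is only if at least half of the $r$ differing coordinates flip. By the Chernoff bound, this has probability at most
$$\big(2\sqrt{p(1-p)}\big)^r=\cosh(\eta/2)^{-r}\le e^{-\eta^2r/10}.$$
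A union bound gives $\mathbb P[|T_i\triangle\hat T_i|>\eta N]\le te^{-\eta^3N/10}\le e^{-\eta^3N/20}$. □

**The hard scores**  For $f\in V$ and *labels* $U=(U_Z)_{Z\subseteq[N]}$ in $\{0,\dots,k-1\}$, let $F=F_0+f$ and
$$\sigma_{f,U}(T)=|T\cap F|+\max\{U_{z(T')}:T'\text{ is reachable from }T\text{ by zero or more swaps}\}.$$
A swap lowers the first term by $1$ and cannot raise the second. The values are at most $d+k-1=m$. So $\sigma_{f,U}$ is an integer score for $F$, and its definition does not involve the design.

We compare it with the vector
$$v_{f,U}(i)=|T_i\cap F_0|+\mathbf 1[f\in\hat T_i]+U_{z(T_i)}.$$
At most $d$ successive swaps are possible. Hence $\sigma_{f,U}(T_i)=v_{f,U}(i)$ whenever $T_i$ is padded and $f\notin T_i\triangle\hat T_i$. Let $e(f)$ be the fraction of indices $i$ where this condition fails. It does not depend on $U$.

If $f$ is uniform on $V$ given the design and clocks, Lemma A.3 gives $\mathbb E\,e(f)\le(4d+2)\eta$ for large $N$. Therefore
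$$\mathbb P[e(f)>\sqrt\eta]\le(4d+2)\sqrt\eta. \tag{4}$$

**Close features**  Group the indices $i$ into *cells* according to $z(T_i)$. The set $\hat T_i$ is constant on each cell. A cell is *heavy* if it has more than $\eta t$ indices, so there are fewer than $1/\eta$ heavy cells.

Let $I(f,f')$ be the set of $i$ for which $\hat T_i$ contains exactly one of $f,f'$, with $I(f,f)=\emptyset$. It is a union of cells. Call distinct $f,f'\in V$ *close* if $I(f,f')$ contains no heavy cell and has size at most $(1/2+\eta)t$.

Put $r=\lceil1+1/\eta\rceil$ and $K=r2^{\lceil1/\eta\rceil}$. Among any $K$ features of $V$, two are close. Indeed, some $r$ of them agree on all heavy cells. As in the Plotkin bound, each $\hat T_i$ separates at most a fraction $r/(2(r-1))\le1/2+\eta$ of their pairs, so some pair is close.

**Exchanging the relevant feature**  Let $\pi:V\to V$ be any map, determined by the design and clocks, such that $\pi(f)$ is always equal or close to $f$. Draw $f$ and $U$ uniformly and independently of everything else. Set
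$$U'_Z=\big(U_Z+\mathbf 1[f\in c(Z)]-\mathbf 1[\pi(f)\in c(Z)]\big)\bmod k.$$
Given the design, the clocks and $f$, this is a bijection of label vectors. So $U'$ is uniform and independent of all three.

The vectors $v_{f,U}$ and $v_{\pi(f),U'}$ differ only on those cells of $I(f,\pi(f))$ where the reduction modulo $k$ changes the value. Given the design, the clocks and $f$, these events are independent and have probability $1/k$ each. The fraction $g$ of differing coordinates thus has conditional mean at most $1/(2k)+\eta$. Its conditional variance is at most $\eta$, since none of these cells is heavy. Chebyshev's inequality gives
$$\mathbb P\big[g>1/(2k)+\eta+\eta^{1/4}\big]\le\sqrt\eta. \tag{5}$$

*Proof of Theorem 2.2(b).* Take a maximal matching of close pairs. It leaves fewer than $K$ features unmatched. Let $\pi$ exchange matched features and fix the rest.

Since $\pi$ is a bijection, $(\pi(f),U')$ is uniform given the design and clocks. Each of the instances $(F_0+f,\sigma_{f,U})$ and $(F_0+\pi(f),\sigma_{\pi(f),U'})$ is therefore independent of the design. Also, (4) applies to both $f$ and $\pi(f)$.

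By (4) and (5), with probability at least $1-(8d+5)\sqrt\eta-K/n$ we have $\pi(f)\ne f$, and the two scores differ on a fraction of the tests that is at most
$$e(f)+g+e(\pi(f))\le\frac1{2k}+4\eta^{1/4}.$$
Choose $\eta$ so that the right side is less than $2\epsilon$ and $1-(8d+5)\sqrt\eta>2\delta$. By Lemma A.2, the scheme fails with probability greater than $\delta$ for large $N$. □

### A.4 Proof of Theorem 2.3

*Proof of (a).* Fix $\alpha<1/2$ with $\alpha(1-\alpha)>2\epsilon$, and test all sets of size $r=\lfloor\alpha N\rfloor$. For any two features $f,j$, the design contains
$$\binom{N-2}{r-1}=(\alpha(1-\alpha)+o(1))t>2\epsilon t$$
disjoint pairs $(T+f,T+j)$. If $f\in F$ and $j\notin F$, a strict majority of these pairs is unaltered and favors $f$. So $F$ is the only $d$-set whose members all win such a majority against all non-members. Letting $\alpha(1-\alpha)$ decrease to $2\epsilon$ proves the first bound.

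Now suppose $0<6\gamma<\epsilon<1/8$. Then $k\ge3$ and $\epsilon<3/(10k)$. Fix $\alpha<1/2$ with $\beta:=\alpha(1-\alpha)>12\gamma$. To form a batch, draw a uniform set $Z$ of size $\lfloor N/2\rfloor$, and test every $T$ with
$$|Z\setminus T|=|T\setminus Z|=\lfloor\alpha N/2\rfloor.$$
The batch has size $b=2^{(h(\alpha)+o(1))N}$. A random member of a random batch is uniform among sets of size $\lfloor N/2\rfloor$, so (3) holds up to $o(1)$.

If $|F\setminus F'|\ge2$, let $D_{F,F'}$ be the sum of $w_{F,F'}$ over the batch. By (2), its mean is at least $(5/(16k)-o(1))b$, and $5/(16k)>\epsilon$.

Otherwise write $F\setminus F'=\{f\}$ and $F'\setminus F=\{f'\}$. There are two cases, each of probability $1/2+o(1)$.

- If $Z$ contains exactly one of $f,f'$, use the same sum. The conditional law of a test is invariant under exchanging $f$ and $f'$. It contains $f$ but not $f'$ with probability $1/2-\beta+o(1)$. By (2), the conditional mean is at least $(1/2-\beta-o(1))b/k$.
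- Otherwise the batch contains $(\beta+o(1))b$ disjoint pairs $(T+f,T+f')$. Let $D_{F,F'}$ be half the sum of the signs of their report differences. Without errors it equals $(\beta/2+o(1))b$.

Up to $o(1)$, the mean of $D_{F,F'}/b$ is therefore at least
$$\frac1{4k}+\frac\beta4\left(1-\frac2k\right)\ge\frac1{4k}+\frac\beta{12}>\epsilon.$$
Apply Lemma A.1 and let $\beta$ decrease to $12\gamma$. □

For (b) we use the following result.

**Theorem A.4** (Samorodnitsky [11, Theorem 1.4], in eigenvalue form). *Let $0\le\beta\le1/2$. The adjacency matrix of a subgraph of the $n$-cube induced by at most $2^{h(\beta)n}$ vertices has norm at most $2n\sqrt{\beta(1-\beta)}$.*

For a probability distribution $\mu$ on $2^V$, define
$$M(\mu)=\frac1{n(n-1)}\sum_{f\ne f'}\ \sum_{W\subseteq V\setminus\{f,f'\}}\min\{\mu(W+f),\mu(W+f')\}.$$

**Lemma A.5.** *Fix $\alpha\in(0,1/2)$. Uniformly over all $\mu$ supported on at most $2^{h(\alpha)n}$ sets, $M(\mu)\le\alpha(1-\alpha)+o(1)$.*

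*Proof.* Let $\psi=\sqrt\mu$, a unit vector, and define $(L\varphi)(W)=\sum_{j\notin W}\varphi(W+j)$. Expanding the square and using $\sqrt{xy}\ge\min\{x,y\}$ gives
$$\|L\psi\|^2\ge n(n-1)M(\mu).$$
The adjacency matrix of the cube is $A=L+L^*$, and $\|L\|\le n$. The commutator $LL^*-L^*L$ is diagonal with entries $n-2|W|$, so its norm is at most $n$.

Fix $r$ and expand $A^{2r}$ into words in $L$ and $L^*$. Every word contributes a nonnegative amount to $\langle\psi,A^{2r}\psi\rangle$. A word with $r$ letters of each kind can be turned into $(L^*L)^r$ by at most $r^2$ exchanges of adjacent letters. Each exchange changes the operator by at most $n^{2r-1}$ in norm. Jensen's inequality gives $\langle\psi,(L^*L)^r\psi\rangle\ge\|L\psi\|^{2r}$. Hence
$$\|A^r\psi\|^2\ge\binom{2r}r\left(\|L\psi\|^{2r}-r^2n^{2r-1}\right).$$

The vector $A^r\psi$ is unchanged if $A$ is restricted to the sets within distance $r$ of the support of $\mu$. There are at most $(n+1)^r2^{h(\alpha)n}$ such sets. Theorem A.4 gives
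$$\|A^r\psi\|^2\le4^rn^{2r}\big(\alpha(1-\alpha)+o(1)\big)^r.$$
The three displays imply $M(\mu)\le4\binom{2r}r^{-1/r}\alpha(1-\alpha)+o(1)$ for each fixed $r$. The coefficient tends to $1$ as $r\to\infty$. □

*Proof of (b) and (c).* Take distinct $f,f'\in V$ and labels $U_W\in\{0,\dots,q-1\}$ for $W\subseteq V\setminus\{f,f'\}$. Writing $W=(T\cap V)\setminus\{f,f'\}$, define
$$\sigma_{f,f',U}(T)=q|T\cap F_0|+\tau(T),\qquad\tau(T)=\begin{cases}0&f,f'\notin T,\\U_W+1&f\in T,\ f'\notin T,\\U_W&f\notin T,\ f'\in T,\\q&f,f'\in T.\end{cases}$$
This is an integer score for $F_0+f$. Its values are at most $qd\le m$, and there are three kinds of swap to check:

- Replacing $f$ by $f'$ takes $\tau$ from $U_W+1$ to $U_W$.
- Replacing $f$ by another irrelevant feature takes $\tau$ from at least $1$ to $0$, or from $q$ to at most $q-1$.
- Replacing a member of $F_0$ lowers the first term by $q$. It raises $\tau$ by at most $q-1$, because $\tau(T)-\mathbf 1[f\in T]$ always lies in $[0,q-1]$.

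Choose the ordered pair $(f,f')$ uniformly. We compare $\sigma_{f,f',U}$ with $\sigma_{f',f,U'}$, which is an integer score for $F_0+f'$. They agree on tests containing both or neither of $f,f'$.

For (c), we have $q\ge2$. Take $U\equiv0$ and $U'\equiv1$. The scores differ only on tests containing $f'$ but not $f$. The expected fraction of these is at most $n/(4(n-1))=1/4+o(1)$.

For (b), fix $\alpha\in(0,1/2)$ with $\alpha(1-\alpha)<2\epsilon-1/(2q)$, and suppose $t\le2^{h(\alpha)n}$. Let $\mu$ be the empirical distribution of the sets $T_i\cap V$. Draw $U$ uniformly and set
$$U'_W=\begin{cases}(U_W+1)\bmod q&\text{if }\mu(W+f)\ge\mu(W+f'),\\(U_W-1)\bmod q&\text{otherwise.}\end{cases}$$
Then $U'$ is uniform given the design and $(f,f')$. So each instance is independent of the design.

On the heavier of $W+f$ and $W+f'$, the two scores agree except with probability $1/q$. A test contains exactly one of $f,f'$ with probability at most $n/(2(n-1))$. By Lemma A.5, the expected fraction of differing tests is at most
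$$M(\mu)+\frac n{2q(n-1)}\le\alpha(1-\alpha)+\frac1{2q}+o(1).$$

In both cases the expected fraction is eventually at most a constant $\Delta<2\epsilon$. Choose $\epsilon'$ with $\Delta<2\epsilon'<2\epsilon$. By Markov's inequality, Lemma A.2 applies with $\rho=1-\Delta/(2\epsilon')$. So the failure probability is bounded away from zero. This proves (c). Letting $\alpha(1-\alpha)$ increase to $2\epsilon-1/(2q)$ proves (b). □

### A.5 Proofs of Theorem 2.4 and Corollary 2.5

*Proof of Theorem 2.4(a).* Use independent uniform tests. Let $\zeta=1/(2k)-\epsilon$ and $\theta=\zeta/(2^d(m+1))$. Write $\chi_j(T)=1$ if $j\in T$ and $-1$ otherwise, and $\chi_B=\prod_{j\in B}\chi_j$. Given reports $y_i$, output the union of all sets $B$ with $|B|\le d$ such that
$$\left|\frac1t\sum_i\mathbf 1[y_i=u]\,\chi_B(T_i)\right|\ge\theta\quad\text{for some }u\in\{0,\dots,m\}. \tag{6}$$

We first show that the output contains $F$. For $f\in F$ let
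$$\varphi_f(T,y)=\operatorname{clip}\!\left(\frac{y-|T\cap(F\setminus\{f\})|}k\right).$$
The distribution $\mathrm{Bin}(N-d,1/2)$ is at total variation distance $o(1)$ from its shift by one. So a uniform test containing $f$ can be coupled with a uniform test avoiding $f$ such that, with probability $1-o(1)$, the second arises from the first by swapping out $f$. By (1), with probability $1-o(1)$ neither value of $\varphi_f$ is clipped. Therefore
$$\mathbb E[\chi_f(T)\varphi_f(T,\sigma(T))]\ge1/(2k)-o(1).$$

Let $t$ be at least a sufficiently large multiple of $\log N$. By Hoeffding's inequality, both of the following hold with probability at least $1-1/N$:

- For each $f\in F$, the error-free average of $\chi_f\varphi_f$ over the tests is at least $\epsilon+\zeta/2$.
- For each nonempty $B$ with $|B|\le2d$, the average of $\chi_B$ has absolute value at most $\theta^2/2$.

After the errors, the average of $\chi_f\varphi_f$ is still at least $\zeta/2$. By Fourier expansion, $\chi_f\varphi_f$ is a combination of the $2^{d-1}(m+1)$ functions $\mathbf 1[y=u]\chi_B$ with $f\in B\subseteq F$, with coefficients in $[-1,1]$. One of these sets $B$ must satisfy (6), so $f$ is output.

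We bound the output size by the usual argument for the Johnson bound. Suppose $r$ sets satisfy (6) with the same $u$. Sum their characters with the signs of the averages in (6), and apply Cauchy–Schwarz. This gives $r\theta\le(r+r^2\theta^2/2)^{1/2}$, so $r\le2/\theta^2$. The output thus has at most $2d(m+1)/\theta^2$ features. On the failure event we truncate it to this size. □

*Proof of Theorem 2.4(b).* Use the construction of Section A.3, with $t\le e^{\eta^3N/20}$. Let $P\subseteq V$ be a maximal set with no close pair, so $|P|<K$. Let $\pi$ send each feature to a member of $P$ that is equal or close to it.

The instance is $(F_0+f,\sigma_{f,U})$. The adversary reports $v_{\pi(f),U'}$ whenever its budget allows. Choose $\eta$ with $1/(2k)+3\eta^{1/4}<\epsilon$. By (4) and (5), the budget suffices except with probability $(4d+3)\sqrt\eta$.

Condition on the scheme's randomness, the clocks and $U'$. There are fewer than $K$ vectors $v_{j,U'}$ with $j\in P$. If the scheme screens to size $\ell$, its outputs on these vectors cover at most $K\ell$ features. The feature $f$ is still uniform on $V$. So the success probability is at most
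$$(4d+3)\sqrt\eta+K\ell/n.$$
This is less than $\rho$ if we take $\eta$, and then $c$, small enough. □

*Proof of Corollary 2.5.* The lower bound is Theorem 2.2(b). For the upper bound let $\kappa=\epsilon(2k+8)<1$. Use $2kt_0$ tests in the first round and $8t_0$ in the second, so there are at most $\kappa t_0$ errors in all.

The first round has error rate at most $\kappa/(2k)$. For a sufficiently large $t_0=O(\log N)$, the proof of Theorem 2.4(a) gives a list $S\supseteq F$ of constant size with probability at least $1-1/N$. Pad it to a fixed size $\ell>d$, and take $t_0$ divisible by $2^\ell$.

In the second round, test all subsets of $S$ equally often. For $f\in F$ and $j\in S\setminus F$ there are $2t_0$ disjoint pairs $(T+f,T+j)$, and fewer than $t_0$ are altered. Majority comparisons identify $F$, as in Section A.4. □

### A.6 Proof of Theorem 2.6

The following fact is known from non-perfect secret sharing [4]. We include a proof using the sharing scheme of [1].

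**Lemma A.6.** *Every nondecreasing $s:2^{[N]}\to[0,1]$ with $s(\emptyset)=0$ has the form $s(T)=I(\mathbf X_T;Y)$, in bits, for a uniform binary label $Y$.*

*Proof.* Draw $\Theta$ uniformly from $[0,1]$, independently of $Y$. For each $B$ with $s(B)>\Theta$, independently give the members of $B$ uniform bits conditioned to have parity $Y$. Let $X_j$ consist of $\Theta$ and all bits given to $j$.

If $s(T)>\Theta$, then $\mathbf X_T$ determines $Y$. Otherwise monotonicity implies that $T$ contains none of these sets $B$, so its bits are independent of $Y$ given $\Theta$. Hence $I(\mathbf X_T;Y)=\mathbb P[\Theta<s(T)]=s(T)$. □

*Proof of (a).* Let $r=\lceil1/\epsilon\rceil$ and $n_0=\lfloor m/(r+1)\rfloor-2d+1$. If $Cd$ is small enough, then $n_0=\Omega(1/C)$, and $n_0$ is as large as we need. Also $n_0+d-1\le m\le N$, so we may take $F_0$ disjoint from $[n_0]$.

Let $\tau:2^{[n_0]}\to\{0,\dots,r\}$ be an integer score with a single relevant feature $f$. We may assume $\tau(\emptyset)=0$, since this value is unconstrained and a decoder can overwrite it. Define
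$$\sigma(T)=(r+1)|T\cap[n_0]|+\tau(T\cap[n_0])+(2r+2)|T\cap F_0|.$$
Adding a feature of $[n_0]$ raises $\sigma$ by between $1$ and $2r+1$. Adding a feature of $F_0$ raises it by $2r+2$, and other features have no effect. The values are at most $(r+1)(n_0+2d-1)\le m$. So $\sigma$ is a nondecreasing integer score for $F_0+f$. By Lemma A.6, $C\sigma$ is a mutual information score.

Each test of $\sigma$ is simulated by one test of $\tau$. A scheme as in (a) therefore gives a scheme for $n_0$ features, one relevant feature and margin $1/r$, with the same $t$, $\epsilon$ and $\delta$. Since $\epsilon>1/(4r)$, Theorem 2.2(b) gives $t\ge2^{\Omega(n_0)}$, with constants depending only on $\epsilon$ and $\delta$. □

*Proof of (b).* Fix $\xi\in(0,1/2)$ with $\epsilon':=(1-\xi)^3(1-2\xi)/8>\epsilon$. Let $K=\lceil m/\xi^2\rceil$ and $\lambda=(1-\xi)/K$.

To form a batch, draw $u$ uniformly from $[0,\xi]$. Independently place each feature in a base set with probability $u$, in each of $K$ disjoint blocks with probability $\lambda$, and nowhere with the remaining probability. For every $J\subseteq[K]$, test the union $T_J$ of the base set and the blocks indexed by $J$.

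Given $F\ne F'$, let $f=\min(F\setminus F')$ and $f'=\min(F'\setminus F)$. If they lie in different blocks $a,a'$, set
$$D_{F,F'}=\frac12\sum_{J\subseteq[K]\setminus\{a,a'\}}\operatorname{sgn}(y_{J+a}-y_{J+a'}),$$
where $y_J$ is the report for $T_J$. Otherwise set $D_{F,F'}=0$.

The first case has probability $(1-\xi)^2(1-1/K)\ge(1-\xi)^3$. Condition on it, with $F$ the relevant set. Monotonicity and separability give
$$\sigma(T_{J+a})\ge\sigma(T_J+f)>\sigma(T_J+f').$$
So the error-free sign is positive unless the nonnegative integer $\sigma(T_{J+a'})-\sigma(T_J+f')$ is nonzero.

Let $\phi(p)=\mathbb E\,\sigma(W_p+f')$, where $W_p$ contains each feature other than $f,f'$ independently with probability $p$. With $p_0=|J|\lambda$, that integer has mean
$$\frac1\xi\int_{p_0}^{p_0+\xi}\big(\phi(p+\lambda)-\phi(p)\big)\,dp=\frac1\xi\left(\int_{p_0+\xi}^{p_0+\xi+\lambda}\phi-\int_{p_0}^{p_0+\lambda}\phi\right)\le\frac{m\lambda}\xi\le\xi.$$
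Each sign thus has mean at least $1-2\xi$, and $\mathbb E D_{F,F'}\ge\epsilon'2^K$. Lemma A.1 gives a scheme with $O(2^Kd\log N)$ tests. Since $d\le m\le1/C$, this is at most $2^{c'/C}\log N$. □
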